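# The Price of Non-Euclidean Geometry in Decentralized Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $L$-smooth convex-concave saddle point problems on sets of size $R$, with gradients bounded by $LR$, distributed over a network with condition number $\chi$. In the Euclidean setup, $O(\sqrt\chi\,LR^2/\varepsilon)$ communication rounds suffice. If the norm is only within a factor $\rho$ of a Euclidean one, the guarantee for the decentralized Mirror-Prox of Rogozin et al. is up to $\rho$ times larger. We show that this factor can be reduced to $\ln\rho$ when the objectives are defined for all values of the global variables, and that in the worst case it cannot be reduced further. For all large $\chi$ and $\rho$ and every oracle budget, we construct a network and a proximal setup in which any randomized first-order algorithm within that budget needs $\Omega(\sqrt\chi\,\ln\rho\cdot LR^2/\varepsilon)$ rounds, even with messages of unlimited length. Hence no bound depending only on $\chi,L,R,\varepsilon$ holds for all proximal setups. The hard setup is built from an expander of large girth. It is not the entropic setup.

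## 1. Introduction

In Euclidean decentralized optimization, the cost of the network is described by its condition number $\chi$. Optimal methods spend $O(\sqrt\chi)$ communication rounds per step of an optimal centralized method, and path graphs show that this is necessary. This is known for minimization [3] and for saddle point problems (SPPs) [1, 4, 5].

Rogozin et al. [1] extended decentralized Mirror-Prox to arbitrary proximal setups. With Chebyshev acceleration, and for norms that dominate the Euclidean one, their Theorem 3.5 gives

$$O\big(\sqrt\chi\,(LR^2+M_2R)/\varepsilon\big)$$

rounds. Here $L$ and $R$ refer to the chosen setup, but $M_2$ bounds the gradients in the *Euclidean* norm. It can exceed the dual-norm bound $M$ by the distortion $\rho$ of the norm. This is the source of a factor $\sqrt n$ in their bound for Wasserstein barycenters. They prove optimality only in the Euclidean case. Since centralized Mirror-Prox [2] has the same guarantee in every setup, it is natural to ask whether $\rho$ can be removed.

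Earlier decentralized guarantees in general norms, such as those of [6], contain the logarithm of the number of nodes $m$. We know of no lower bound showing that a general proximal setup forces any such loss. A recent lower bound in [7] concerns a different departure from the standard assumptions, namely nonuniform convexity.

Two familiar constructions do not answer the question. The first splits a hard function between two distant groups of nodes [1, 3, 4]. But if the groups are at distance $t\sqrt\chi$, one of them contains only an $e^{-\Omega(t)}$ fraction of the nodes. It therefore has little influence when every local function is $L$-smooth. The second embeds an expander in $\ell_\infty^m$. But the corresponding entropic setup has $R^2=\ln m$, which absorbs the logarithm that the embedding gains.

**Contribution.** Let $M\le LR$, and let $\chi$, $\rho$, $m/\sqrt\chi$ and $LR^2/\varepsilon$ exceed an absolute constant.

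- We prove the lower bound $\Omega(\sqrt\chi\ln\rho\cdot LR^2/\varepsilon)$ in a specially constructed setup. It holds for randomized first-order algorithms with arbitrary messages, in dimension polynomial in the parameters and the oracle budget. Every local function is $L$-smooth, not just their average.
- We show that a small change to the algorithm of [1] attains this bound when the objectives are defined for all values of the global variables. For this class, the worst-case communication complexity over networks and setups is, up to absolute constants,
$$\sqrt\chi\;\ln\min\Big\{\rho,\frac m{\sqrt\chi}\Big\}\;\frac{LR^2}{\varepsilon}.$$

Several ideas in the proof come from elsewhere. The failure of spectral gaps to control non-Euclidean averages is the subject of nonlinear spectral calculus [8]. Large girth was used for a related purpose by Kondo [9], following Gromov. Our distribution of the data resembles the number-on-the-forehead model [10]. We obtain the prox-function from a martingale inequality, as in [11, 12]. We prove that inequality by chaining over subsampled online learners, following [13–15]. Flat regions that hide information from randomized algorithms appear in [16].

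**Paper organization.** Section 2 describes the problem class. Section 3 gives the algorithm, and Section 4 states the lower bound, which is proved in Appendix A.

**Notation.** We write $\|\cdot\|_*$ for the dual norm and $[n]=\{1,\dots,n\}$. Bold letters denote vectors stacked over the nodes. Their inner products and squared norms are *averaged* over the nodes, for example $\|\mathbf u\|^2=\frac1m\sum_i\|u_i\|^2$. An $m\times m$ matrix acts on stacked vectors blockwise. The constants $c,C,C_1,\dots$ and those in $O(\cdot)$ are absolute.

## 2. Problem statement

We study the problem of [1]:

$$\min_{x\in\mathcal X,\;p_i\in\mathcal P_i}\ \max_{y\in\mathcal Y,\;q_i\in\mathcal Q_i}\ f(x,\mathbf p,y,\mathbf q)=\frac1m\sum_{i=1}^m f_i(x,p_i,y,q_i).\tag{1}$$

The global variable is $u=(x,y)\in\mathcal U=\mathcal X\times\mathcal Y$. The local variables are $v_i=(p_i,q_i)\in\mathcal V_i=\mathcal P_i\times\mathcal Q_i$. Accuracy is measured by

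$$\operatorname{Gap}(\hat u,\hat{\mathbf v})=\max_{y,\mathbf q}f(\hat x,\hat{\mathbf p},y,\mathbf q)-\min_{x,\mathbf p}f(x,\mathbf p,\hat y,\hat{\mathbf q}).$$

**Assumption 2.1 (setup of size $R$ and distortion $\rho$).**

1. Each feasible set is convex and compact. It has a norm and a prox-function that is 1-strongly convex in this norm. On products, squared norms and prox-functions are added.
2. The prox-function on each $\mathcal U\times\mathcal V_i$ has oscillation (maximum minus minimum) at most $R^2$.
3. The norm of the global variable satisfies $\|u\|_2\le\|u\|\le\rho\|u\|_2$.

By John's theorem, item 3 holds in dimension $d$ with $\rho=\sqrt d$ after a linear change of coordinates.

**Assumption 2.2.** On $\mathcal U\times\mathcal V_i$:

1. The function $f_i$ is convex in $(x,p_i)$ and concave in $(y,q_i)$.
2. The operator $G_i=(G_i^u,G_i^v)$, with $G_i^u=(\nabla_xf_i,-\nabla_yf_i)$ and $G_i^v=(\nabla_pf_i,-\nabla_qf_i)$, is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$.
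3. $\|G_i^u\|_*\le M$.

We call the problem *globally defined* if items 1 and 2 hold for all $u$ in the ambient space.

### 2.1. Network and communication matrix

The nodes form a connected undirected graph. Its gossip matrix $W$ is symmetric and positive semidefinite, has kernel $\operatorname{span}\{\mathbf 1\}$, and vanishes on pairs of distinct non-adjacent nodes. Put $\chi=\lambda_{\max}(W)/\lambda_{\min}^+(W)$ and $P=\frac1m\mathbf 1\mathbf 1^\top$.

For $\eta\in(0,1)$, Chebyshev acceleration [3] gives a polynomial $A$ in $W$ with

$$A\mathbf 1=\mathbf 1,\qquad \|A-P\|_2\le\eta,\qquad \deg A\le\big\lceil\tfrac12\sqrt\chi\ln(2/\eta)\big\rceil.\tag{2}$$

This also bounds the diameter, by the argument of [18]. If two node sets satisfy $\sqrt{|S||S'|}>\eta m$, then $\mathbf 1_S^\top A\mathbf 1_{S'}>0$, so their distance is at most $\deg A$. Every ball of radius $\lceil\sqrt\chi\rceil$ has at least $\min\{m,\sqrt\chi\}$ nodes. Hence the diameter is

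$$O\big(\sqrt\chi\,\ln(2+m/\sqrt\chi)\big).\tag{3}$$

## 3. Distributed algorithm

### 3.1. Algorithm

As in [1], we enforce consensus with Euclidean multipliers. The change is that we apply $A$ both before and after each gradient evaluation. The multipliers then have to cancel only the disagreement that survives this mixing.

Let $G$ be the stacked operator $(G_i)_{i\le m}$. For $\zeta=(\mathbf u,\mathbf v,\mathbf z)$ with $u_i\in\mathcal U$, $v_i\in\mathcal V_i$ and $\mathbf z$ unconstrained, set

$$H(\zeta)=\Big(AG^u(A\mathbf u,\mathbf v)+L(I-A)\mathbf z,\ \ G^v(A\mathbf u,\mathbf v),\ \ -L(I-A)\mathbf u\Big).$$

We use the norm given by $\|\zeta\|^2=\|\mathbf u\|^2+\|\mathbf v\|^2+\|\mathbf z\|_2^2$. The prox-function is the node average of the given ones plus $\frac12\|\mathbf z\|_2^2$. Let $\mathcal B$ be its Bregman divergence and $\zeta^0$ its minimizer.

**Algorithm 1.** For $k=0,\dots,N-1$, compute

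$$\zeta^{k+1/2}=\arg\min_\zeta\ \langle H(\zeta^k),\zeta\rangle+4L\,\mathcal B(\zeta,\zeta^k),$$
$$\zeta^{k+1}=\arg\min_\zeta\ \langle H(\zeta^{k+1/2}),\zeta\rangle+4L\,\mathcal B(\zeta,\zeta^k).$$

Return the average $(\hat{\mathbf u},\hat{\mathbf v},\hat{\mathbf z})$ of the points $\zeta^{k+1/2}$.

Both minimizations separate over the nodes. An iteration costs two oracle calls per node and $O(1)$ multiplications by $A$.

### 3.2. Convergence guarantee

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold. Suppose that either

(a) the problem is globally defined and $A$ satisfies (2) with $\eta^{-1}=2\rho\,(1+M/(LR))$, or

(b) $A=P$.

Then, with $\hat u_{av}=\frac1m\sum_i\hat u_i$,

$$\operatorname{Gap}(\hat u_{av},\hat{\mathbf v})+LR\,\|\hat{\mathbf u}-P\hat{\mathbf u}\|_2\le\frac{36LR^2}{N}.$$

For $\varepsilon\le LR^2$, the numbers of rounds in the two cases are, respectively,

$$O\Big(\sqrt\chi\,\ln\Big(2\rho\Big(1+\frac M{LR}\Big)\Big)\frac{LR^2}\varepsilon\Big)\qquad\text{and}\qquad O\Big(\sqrt\chi\,\ln\Big(2+\frac m{\sqrt\chi}\Big)\frac{LR^2}\varepsilon\Big).$$

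Case (b) is the standard simulation of a centralized method over a spanning tree.

*Proof.* In case (b), put $\eta=0$. By Jensen's inequality $\|P\mathbf u\|\le\|\mathbf u\|$. Also $\|(A-P)\mathbf u\|\le\rho\eta\|\mathbf u\|_2\le\frac12\|\mathbf u\|$. Thus $A$ has operator norm at most $3/2$ in $\|\cdot\|$ and, being symmetric, in $\|\cdot\|_*$. Since $\|I-A\|_2\le3/2$, the operator $H$ is Lipschitz with constant $\frac94L+\frac32L\le4L$.

The Mirror-Prox inequality ([2]; see [1, Section 3.3] for unbounded sets) gives, for every feasible $\zeta$,

$$\frac1N\sum_k\langle H(\zeta^{k+1/2}),\zeta^{k+1/2}-\zeta\rangle\le\frac{4L}N\mathcal B(\zeta,\zeta^0)\le\frac{4L}{N}\Big(R^2+\frac12\|\mathbf z\|_2^2\Big).$$

Take $\zeta$ with $u_1=\dots=u_m$, so that $A\mathbf u=\mathbf u$. Write $F=\frac1m\sum_if_i(x_i,p_i,y_i,q_i)$. By convexity and concavity, the left side is at least

$$F(A\hat{\mathbf x},\hat{\mathbf p},\mathbf y,\mathbf q)-F(\mathbf x,\mathbf p,A\hat{\mathbf y},\hat{\mathbf q})+L\langle(I-A)\hat{\mathbf u},\mathbf z\rangle.$$

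Let $s=\|\hat{\mathbf u}-P\hat{\mathbf u}\|_2$. Linearize the first two terms at the feasible points $P\hat{\mathbf x}$ and $P\hat{\mathbf y}$. This shows that replacing $A$ by $P$ in them costs at most $\sqrt2M\rho\eta s\le LRs$.

Finally, $\|(I-A)\hat{\mathbf u}\|_2\ge s/2$, so a suitable $\mathbf z$ of norm $4R$ makes the last term at least $2LRs$. Maximizing over $(u,\mathbf v)$ proves the inequality. The round counts follow from (2) and (3). ∎

## 4. Lower bounds in general proximal setups

We place no span restriction on the algorithm.

**Assumption 4.1 (algorithm with budget $Q$).**

**Initialization.** All nodes know the network, the feasible sets, the norms and the prox-functions. They may share random bits.

**Communication.** In a round, every node sends arbitrary messages to its neighbors.

**Local computation.** Between rounds, node $i$ performs arbitrary computations and adaptively queries the value and gradient of $f_i$. It makes at most $Q$ queries in total, each within distance $QR$ of its feasible set.

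**Output.** Each node returns a feasible point. The global output is any convex combination of these points, such as their average or the output of one node.

Both Algorithm 1 and the algorithm of [1] belong to this class. For Algorithm 1, a budget $Q=O(LR^2/\varepsilon+\sqrt m)$ suffices.

The hard instance hides one symbol at each vertex of an expander. A node is shown all symbols *except those near it*, so it cannot learn its own symbol quickly. The objective rewards the exact string, and finding one string unlocks the next. The main difficulty is to fit these rewards into a setup whose size does not grow with the graph. We achieve this by letting the reward decrease linearly with the distance to the farthest wrong symbol, and by using the fact that the graph is locally a tree.

**Theorem 4.2.** There are absolute constants $c,C>0$ with the following property. Let $\chi,\rho\ge C$, $L,R>0$, $0<\varepsilon\le cLR^2$ and $Q\in\mathbb N$. Then there exist

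- a network with at most $\sqrt\chi\rho^2$ nodes and degrees at most 6, whose Laplacian has condition number at most $\chi$, and
- a proximal setup of size $R$, distortion $\rho$ and dimension at most $(\chi\rho Q\,LR^2/\varepsilon)^C$,

such that the following holds. For every algorithm with budget $Q$ that uses fewer than

$$c\,\sqrt\chi\,\ln\rho\cdot\frac{LR^2}{\varepsilon}$$

rounds, there is a problem (1) on which the output has gap greater than $\varepsilon$ with probability at least $0.9$. This problem has no local variables, is globally defined, and satisfies Assumption 2.2 with $M=LR$.

**Corollary 4.3.** Let $\chi$, $\rho$, $m/\sqrt\chi$ and $LR^2/\varepsilon$ exceed an absolute constant, and let $Q\ge C(LR^2/\varepsilon+\sqrt m)$. Consider all networks with at most $m$ nodes and condition number at most $\chi$, all setups of size $R$ and distortion $\rho$, and all globally defined problems with $M\le LR$. The optimal worst-case number of rounds needed to reach gap $\varepsilon$ with probability $1/2$ is

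$$\Theta\Big(\sqrt\chi\;\ln\min\Big\{\rho,\frac m{\sqrt\chi}\Big\}\;\frac{LR^2}\varepsilon\Big).$$

*Proof.* Combine Theorem 3.1 with Theorem 4.2, applied with distortion $\min\{\rho,(m/\sqrt\chi)^{1/2}\}$. ∎

**Remark 1.** The result can also be expressed through the dimension $d$ of the global variable. Suppose $d$ exceeds a sufficiently large power of $\chi LR^2/\varepsilon$, and $Q$ is a sufficiently small power of $d$. Taking $\rho$ to be a small power of $d$ gives the lower bound $\Omega(\sqrt\chi\ln d\cdot LR^2/\varepsilon)$. Theorem 3.1(a) with $\rho=\sqrt d$ matches it.

## 5. Conclusion

The communication guarantee of [1] cannot be made independent of the geometry. For globally defined problems, its linear dependence on the distortion can be replaced by a logarithmic one, and this is optimal. On our instances, no algorithm improves by more than a constant factor on computing an exact network-wide average at every Mirror-Prox step, even when $\chi$ is bounded.

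The result is a worst-case statement over setups. Our prox-function is defined by a variational formula, and we do not claim that it is efficiently computable. We do not determine the exact complexity in the entropic setup, or whether Theorem 3.1(a) extends to objectives defined only on the feasible set.

## A. Proof of the lower bound from Theorem 4.2

### A.1. The network

For every large prime $q\equiv1\pmod4$, the construction of [17] gives a connected 6-regular graph on $q(q^2-1)$ or $q(q^2-1)/2$ vertices. Its girth is at least $2\log_5q$, and its second adjacency eigenvalue is at most $2\sqrt5$. Every interval $[t,2t]$ with $t$ large contains such a prime. We can therefore fix such a graph $\Gamma$, on the vertex set $[n]$, with $c\rho^2\le n\le\rho^2/2$.

Let $r$ be the largest integer such that $16r$ is less than the girth. Then $r=\Omega(\ln\rho)$. Write $\operatorname{dist}$ and $B(i,s)$ for distances and closed balls in $\Gamma$. Every ball of radius $4r$ is isometric to a ball in the 6-regular tree. In particular,

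$$|B(i,2r)|\le n/2.\tag{4}$$

Let $\ell$ be the largest odd integer not exceeding $\sqrt{\chi/84}$. The network is obtained by replacing each edge of $\Gamma$ with a path of $\ell$ edges. *Cluster $i$* consists of the $3\ell-2$ nodes whose nearest vertex of $\Gamma$ is $i$. Thus $m\le3\ell n\le\sqrt\chi\rho^2$. Put

$$D=\ell r=\Omega(\sqrt\chi\ln\rho).$$

**Lemma A.1.** The network Laplacian has condition number at most $\chi$. If $\operatorname{dist}(i,v)>r$, then clusters $i$ and $v$ are more than $D$ apart in the network.

*Proof.* Let $g$ be a real function on the nodes, and let $\mathcal E$ be the sum of its squared differences over network edges. Let $\bar g$ be its mean over the vertices of $\Gamma$. The Laplacian of $\Gamma$ has spectral gap at least $6-2\sqrt5>1$. Cauchy–Schwarz along the paths therefore gives

$$\sum_{i\in[n]}(g_i-\bar g)^2\le\ell\,\mathcal E,\qquad \sum_{i\in[n]}\ \sum_{\nu\in\text{cluster }i}(g_\nu-g_i)^2\le\frac{\ell^2}4\mathcal E.$$

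Hence $\sum_\nu(g_\nu-\bar g)^2\le7\ell^2\mathcal E$, so $\lambda_{\min}^+\ge1/(7\ell^2)$. Since $\lambda_{\max}\le12$, the condition number is at most $84\ell^2\le\chi$. The two clusters are at distance at least $\ell(r+1)-(\ell-1)>D$. ∎

### A.2. The proximal setup

Let $J\ge n+1$ be an integer, to be fixed later, and put $\gamma=1/J$. A *string* is an element $\omega=(\omega_0,\omega_1,\dots,\omega_n)$ of $[J]^{n+1}$. We call $\omega_0$ its *tag*. Position $0$ belongs to no ball. For a vertex $i$ and strings $\sigma,\omega$, define the *score*

$$\pi(i,\sigma;\omega)=\frac1r\,\#\big\{s\in\{r+1,\dots,2r\}:\ \sigma=\omega\text{ outside }B(i,s)\big\}.$$

We represent scores by inner products. Take

- a unit vector $e_\omega$ for every string;
- a unit vector for every tag, written $t_\omega$ for the tag of $\omega$;
- a unit vector for every $i\in[n]$, $s\in\{r+1,\dots,2r\}$ and assignment of symbols outside $B(i,s)$, written $e_{i,s,\omega}$ for the assignment given by $\omega$.

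Choose them so that distinct vectors have inner product at most $\gamma/(4nr)$ in absolute value. There are at most $(nr+2)J^{n+1}$ of them. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $d_0=O((nrJ)^2\,n\ln J)$. Define

$$w_\omega=e_\omega+t_\omega+\frac1{\sqrt{nr}}\sum_{i,s}e_{i,s,\omega},\qquad h_{i,\omega}=\sqrt{\frac nr}\sum_se_{i,s,\omega}.$$

The coefficients in each expression sum to at most $2\sqrt{nr}$. So any inner product among the vectors $e_\omega,t_\omega,w_\omega,h_{i,\omega}$ is within $\gamma$ of the value it would have for an orthonormal family. In particular,

$$|\langle h_{i,\sigma},w_\omega\rangle-\pi(i,\sigma;\omega)|\le\gamma,\qquad\|w_\omega\|_2\le2,\qquad\|h_{i,\omega}\|_2^2\le2n\le\rho^2.\tag{5}$$

Note that $h_{i,\omega}$ does not depend on the symbols of $\omega$ in $B(i,r)$. Set

$$\mathcal K=\operatorname{conv}\{w_\omega\},\qquad \|x\|=\max\Big\{\|x\|_2,\ \max_{i,\sigma}|\langle h_{i,\sigma},x\rangle|\Big\}.$$

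By (5), this norm has distortion at most $\rho$. We will show that $\mathcal K$ has a prox-function of bounded oscillation. The first step is to show that scores can be predicted online with bounded total error.

**The learner of level $j\ge0$.** Put $\alpha=2^{-j}$ and fix a string $\omega$. The learner keeps a set $Z$ of unknown positions, initially $\{0,\dots,n\}$, and knows $\omega$ outside $Z$. It receives a sequence of pairs $(i,\sigma)$, some of which are *marked*.

For each pair, its *estimate* is the score computed by counting only those radii $s$ for which $Z\subseteq B(i,s)$. This uses only known symbols. The *error* $\theta\in[0,1]$ is the true score minus the estimate.

If the pair is marked and $\theta>\alpha$, the learner makes an *update*:

1. Let $s_0$ be the smallest radius counted in the true score.
2. Round $s_0$ up to a number $s_1$ of the form $2r-k\lceil\alpha r/2\rceil$ with integer $k\ge0$. Then $s_1-s_0\le\alpha r/2$, and $s_1$ has at most $2/\alpha$ possible values.
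3. Copy the symbols of $\sigma$ on $Z\setminus B(i,s_1)$, and replace $Z$ by $Z\cap B(i,s_1)$.

The learner's *prediction* is its estimate after any update. At a marked pair, the prediction is within $\alpha$ of the score.

**Lemma A.2.** The errors at the updates sum to at most $10$. In particular, there are at most $10\cdot2^j$ updates.

*Proof.* The first update has error at most 1 and leaves $Z$ inside a ball of radius $2r$. So $\operatorname{diam}Z\le4r$ from then on. An update that empties $Z$ has error at most 1, and no errors occur after it.

Consider any other update, with error $\theta$ and new set $Z'\neq\emptyset$. The radii missed by the estimate are $s_0,\dots,s_0+\theta r-1$. Hence some $z\in Z$ has $\operatorname{dist}(i,z)\ge s_0+\theta r$.

Let $v,v'\in Z'$. The points $v,v',i,z$ lie in $B(v,4r)$, so they satisfy the four-point inequality for trees:

$$\operatorname{dist}(v,v')+\operatorname{dist}(i,z)\le\max\big\{\operatorname{dist}(v,i)+\operatorname{dist}(v',z),\ \operatorname{dist}(v',i)+\operatorname{dist}(v,z)\big\}\le s_1+\operatorname{diam}Z.$$

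Since $s_1-s_0\le\theta r/2$, we get $\operatorname{diam}Z'\le\operatorname{diam}Z-\theta r/2$. The errors at these updates therefore sum to at most 8. ∎

**Lemma A.3.** There is a smooth function on a neighborhood of $\mathcal K$ that is 1-strongly convex in $\|\cdot\|$ and whose oscillation is bounded by an absolute constant.

*Proof.* A *dyadic martingale* is a finite sequence $x_\tau=x_{\tau-1}+\xi_\tau\Delta_\tau$, where $x_0$ is fixed, the $\xi_\tau$ are independent uniform signs, and $\Delta_\tau$ depends only on the earlier signs. We first prove that every dyadic martingale in $\mathcal K$ satisfies

$$\mathbb E\sum_\tau\|\Delta_\tau\|^2=O(1).\tag{6}$$

Orthogonality of the increments gives $\mathbb E\sum_\tau\|\Delta_\tau\|_2^2\le4$. Let $(i_\tau,\sigma_\tau)$ maximize $|\langle h_{i,\sigma},\Delta_\tau\rangle|$, and put

$$h_\tau=h_{i_\tau,\sigma_\tau},\qquad a_\tau=\langle h_\tau,\Delta_\tau\rangle,\qquad\Sigma=\mathbb E\sum_\tau a_\tau^2.$$

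It remains to bound $\Sigma$, which we may assume is positive. Given the signs, draw a string $\omega$ so that the conditional mean of $w_\omega$ is the last point of the martingale. Then

$$\Sigma=\mathbb E\sum_\tau\xi_\tau a_\tau\langle h_\tau,w_\omega\rangle.\tag{7}$$

*Step 1: a selection inequality.* Let $(b^\iota_\tau)_\tau$ be a countable family of bounded predictable sequences. Assign lengths $\lambda(\iota)$ with $\sum_\iota e^{-\lambda(\iota)}\le1$. For any random index $I$, which may depend on all the signs,

$$\mathbb E\sum_\tau\xi_\tau b^I_\tau\le\Big(2\,\mathbb E\lambda(I)\cdot\mathbb E\sum_\tau(b^I_\tau)^2\Big)^{1/2}.\tag{8}$$

Indeed, for every $\beta>0$,

$$\mathbb E\sum_\iota\exp\Big(\beta\sum_\tau\xi_\tau b^\iota_\tau-\frac{\beta^2}2\sum_\tau(b_\tau^\iota)^2-\lambda(\iota)\Big)\le1.$$

Keep only the term $\iota=I$, apply Jensen's inequality, and optimize over $\beta$.

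*Step 2: approximating the scores.* Put $\pi_\tau=\pi(i_\tau,\sigma_\tau;\omega)$. Let $U_\tau$ be independent uniform variables on $[0,1]$, independent of $(\xi,\omega)$ and included in the initial $\sigma$-field. Run the learner of level $j$ on the pairs $(i_\tau,\sigma_\tau)$, marking time $\tau$ when

$$U_\tau\le p_\tau:=\min\{1,\,4^ja_\tau^2/\Sigma\}.$$

The expected number of marks is at most $4^j$. Let $\pi^j_\tau$ be the prediction and $\theta_\tau$ the error before any update. Level 0 never updates, so $\pi^0_\tau=0$. Since $\theta_\tau\le1$,

$$(\pi_\tau-\pi^j_\tau)^2\le4^{-j}+\theta_\tau\mathbf 1[\theta_\tau>2^{-j}]\,\mathbf 1[\tau\text{ is unmarked}].$$

The variable $U_\tau$ is independent of $(a_\tau,\theta_\tau)$, and $(1-p_\tau)a_\tau^2\le4^{-j}\Sigma\,p_\tau$. Lemma A.2 now gives

$$\mathbb E\sum_\tau a_\tau^2(\pi_\tau-\pi^j_\tau)^2\le4^{-j}\Sigma\Big(1+\mathbb E\sum_{\text{updates}}\theta_\tau\Big)\le11\cdot4^{-j}\Sigma.\tag{9}$$

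*Step 3: chaining.* Record each update by two numbers: its ordinal among the marked times and its grid index $k$. Given this list, the predictions can be reproduced online from the pairs and the marks, without access to $\omega$. Every finite list with increasing ordinals defines a predictable sequence in $[0,1]$ in the same way.

Encode lists by a prefix code that spends $O(\ln(2+k))$ bits on an integer $k$. The true list at level $j$ has at most $10\cdot2^j$ entries. By Jensen's inequality and the bound on the expected number of marks, its expected code length is $O((j+1)2^j)$.

Apply (8) to the sequences $a_\tau(\pi_\tau^j-\pi_\tau^{j-1})$, indexed by pairs of lists. With (9), this gives for $j\ge1$

$$\mathbb E\sum_\tau\xi_\tau a_\tau(\pi^j_\tau-\pi^{j-1}_\tau)\le O\Big(\sqrt{j\,2^{-j}\,\Sigma}\Big).$$

These bounds are summable. The remainder $\mathbb E\sum_\tau\xi_\tau a_\tau(\pi_\tau-\pi_\tau^j)$ tends to zero by (9) and Cauchy–Schwarz, because the martingale is finite. Hence $\mathbb E\sum_\tau\xi_\tau a_\tau\pi_\tau\le O(\sqrt\Sigma)$.

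Next, use (5) and apply (8) to a family indexed by the strings:

$$\mathbb E\sum_\tau\xi_\tau a_\tau\big(\langle h_\tau,w_\omega\rangle-\pi_\tau\big)\le\gamma\sqrt{2\Sigma\,(n+1)\ln J}\le\sqrt{2\Sigma}.$$

By (7), $\Sigma\le O(\sqrt\Sigma)$. This proves (6).

*Step 4: the prox-function.* Let $\mathcal K'$ be the Minkowski sum of $\mathcal K$ and the Euclidean ball of radius $1/\rho$. A dyadic martingale in $\mathcal K'$ is a sum of dyadic martingales in these two sets: decompose its last point and take conditional expectations. The second summand has $\mathbb E\sum_\tau\|\Delta_\tau\|^2\le1$, so (6) also holds in $\mathcal K'$.

Let $\Phi(x)$ be the supremum of $\mathbb E\sum_\tau\|\Delta_\tau\|^2$ over dyadic martingales in $\mathcal K'$ starting at $x$. Then $0\le\Phi\le O(1)$. Concatenating martingales gives

$$\Phi(x)\ge\|\Delta\|^2+\tfrac12\Phi(x+\Delta)+\tfrac12\Phi(x-\Delta)\qquad\text{whenever }x\pm\Delta\in\mathcal K'.$$

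Thus $-\Phi/2$ is bounded and midpoint convex, hence continuous in the interior of $\mathcal K'$. Its second differences are at least $\|\Delta\|^2$. Convolution with a smooth probability density of sufficiently small support preserves both bounds near $\mathcal K$, and gives the required function. ∎

### A.3. The local functions

Fix an integer $T\ge1$, and let $\delta=c_0/T$ for a small absolute constant $c_0$. We will choose $J$ so that $4\gamma\le\delta$.

We need a version of the product $ab$ that is flat near the origin. Define $\kappa$ and $\psi$ by $\kappa(0)=\psi(0)=\psi'(0)=0$ and

$$\kappa'(a)=\min\{1,(2-|a|/\delta)_+\},\qquad\psi''(a)=\tfrac32\,\mathbf 1[\delta<|a|<2\delta].$$

Then $|\kappa|,|\psi'|\le\frac32\delta$. Put

$$\varphi(a,b)=ab-\kappa(a)\kappa(b)+\psi(a)-\psi(b).$$

Almost everywhere, $\varphi_{aa}\in[0,3]$, $\varphi_{bb}\in[-3,0]$ and $\varphi_{ab}\in[0,1]$. So $\varphi$ is convex-concave on $\mathbb R^2$, with a 4-Lipschitz gradient. Moreover,

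$$\varphi=0\ \text{ and }\ \nabla\varphi=0\ \text{ on }[-\delta,\delta]^2,\qquad|\varphi(a,b)-ab|\le3\delta(|a|+|b|).\tag{10}$$

Let $\mathcal X=\mathcal Y$ be the product of $T$ copies of $\mathcal K$, with blocks $x^{(k)}$ and $y^{(k)}$. Given strings $\omega^1,\dots,\omega^T$, every node of cluster $i$ receives the function

$$f_i(x,y)=\sum_{k=1}^T\varphi\big(a_{ik}(x),b_k(y)\big),\tag{11}$$

where

$$a_{ik}(x)=\langle e_{\omega^{k-1}},x^{(k-1)}\rangle-\langle2h_{i,\omega^k}-t_{\omega^k},x^{(k)}\rangle,\qquad b_k(y)=\langle t_{\omega^k},y^{(k)}\rangle.$$

For $k=1$, the first inner product is replaced by the constant 1. The clusters have equal sizes, so $f=\frac1n\sum_{i\in[n]}f_i$.

**Lemma A.4.** This problem is globally defined. It satisfies Assumptions 2.1 and 2.2 with constants $L_0=C_1$, $R_0=C_1\sqrt T$ and $M_0=L_0R_0$, where $C_1\ge2$ is absolute. Every feasible $(\hat x,\hat y)$ with $\langle e_{\omega^T},\hat x^{(T)}\rangle\le\delta$ has gap at least $1/2$.

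*Proof.* The vectors $e_\omega$, $t_\omega$ and $h_{i,\omega}$ have dual norm at most 1. Hence the affine map $(x,y)\mapsto(a_{ik},b_k)_{k\le T}$ is 4-Lipschitz into Euclidean space. Its coordinates are $O(1)$ on the feasible set. This gives smoothness $O(1)$ and the gradient bound $O(\sqrt T)$. Lemma A.3 gives a prox-function of oscillation $O(T)$.

For the gap, we claim that

$$\frac1n\sum_i\langle2h_{i,\omega}-t_\omega,x\rangle\le\langle e_\omega,x\rangle+4\gamma\qquad\text{for all }x\in\mathcal K.\tag{12}$$

It suffices to check $x=w_\sigma$. We use the values for an orthonormal family, which causes a total error of at most $4\gamma$.

- If $\sigma=\omega$, both inner-product expressions equal 1.
- If the tags differ, both equal 0.
- Otherwise the tags agree and $\sigma_v\ne\omega_v$ for some $v\in[n]$. The score vanishes unless $i\in B(v,2r)$. By (4), the left side is at most $2\cdot\frac12-1=0$.

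This proves (12).

Put $x^*=y^*=(w_{\omega^1},\dots,w_{\omega^T})$. Then $|a_{ik}(x^*)|\le4\gamma$ and $|b_k(y^*)-1|\le\gamma$. By (10), $f(x^*,\hat y)\le O(T\delta)$. By (10) and (12), the following sum telescopes:

$$f(\hat x,y^*)\ge\sum_{k=1}^T\frac1n\sum_ia_{ik}(\hat x)-O(T\delta)\ge1-\langle e_{\omega^T},\hat x^{(T)}\rangle-O(T\delta).$$

For sufficiently small $c_0$, the difference $f(\hat x,y^*)-f(x^*,\hat y)$ is at least $1/2$. ∎

### A.4. Each string takes $D$ rounds to learn

**Lemma A.5.** Let $J=C_2\,mnQ^3T^5$ for a sufficiently large absolute integer $C_2$. Draw all symbols of $\omega^1,\dots,\omega^T$ independently and uniformly. Suppose that an algorithm with budget $Q$ uses fewer than $TD$ rounds. Then, with probability at least $0.9$, the output of every node satisfies $\langle e_{\omega^T},\hat x^{(T)}\rangle\le\delta$.

*Proof.* Fix the random bits of the algorithm. *Phase $k$* consists of the local computations performed when the number of completed rounds lies in $[(k-1)D,\,kD)$. There are at most $T$ phases.

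Consider the *truncated run*, in which oracle calls in phase $k$ are answered using only the first $k$ terms of (11). Each node enforces its budget, query radius and output feasibility in this run as well. Every block of a query or an output then has Euclidean norm at most $2QR_0$.

In the truncated run, answers given before phase $k$ depend only on $\omega^1,\dots,\omega^{k-1}$. During phase $k$, the oracle in cluster $i$ depends on $\omega^k$ only through $h_{i,\omega^k}$ and $t_{\omega^k}$. So the symbol $\omega^k_v$ enters only at clusters $i$ with $\operatorname{dist}(i,v)>r$. By Lemma A.1, it cannot influence cluster $v$ within the phase. Consequently:

> A query or output made in cluster $v$ during phase $k$ does not depend on $\omega^k_v$ or on $\omega^{k+1},\dots,\omega^T$.

For such a point $(x,y)$, consider the following quantities, of which there are at most $4T$:

$$\langle e_{\omega^l},x^{(l)}\rangle\quad(l\ge k),\qquad\langle h_{v,\omega^l},x^{(l)}\rangle,\ \ \langle t_{\omega^l},x^{(l)}\rangle,\ \ \langle t_{\omega^l},y^{(l)}\rangle\quad(l>k).\tag{13}$$

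For a quantity of the first kind, condition on all symbols except $\omega^l_v$. For the others, condition on all symbols except $\omega_0^l$. The point $(x,y)$ is then fixed. The test vector is uniform over $J$ vectors with squared norms at most $2n$ and pairwise inner products at most $\gamma$ in absolute value. Their Gram matrix has norm at most $2n+J\gamma\le3n$.

Each quantity in (13) therefore has second moment at most $3n(2QR_0)^2/J$. It exceeds $\delta/4$ in absolute value with probability $O(nQ^2T^3/J)$. Take a union bound over the $m$ nodes, $T$ phases, $Q+1$ points per node and phase, and $4T$ quantities. With probability at least $0.9$, all the quantities are at most $\delta/4$ in absolute value.

On this event, every omitted term of (11) has $|a_{vl}|\le\delta$ and $|b_l|\le\delta$ at every query. By (10), its value and gradient vanish. By induction on the oracle calls, the true run coincides with the truncated run. The quantity $\langle e_{\omega^T},\hat x^{(T)}\rangle$ appears in (13) for every output, which proves the lemma. ∎

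*Proof of Theorem 4.2.* Take $T=\lfloor LR^2/(3C_1^3\varepsilon)\rfloor\ge1$, and take $J$ as in Lemma A.5. This choice satisfies $J\ge n+1$ and $4\gamma\le\delta$.

The conclusion of Lemma A.5 passes to convex combinations of the outputs. By Lemma A.4, an algorithm using fewer than $TD$ rounds has gap at least $1/2$ with probability at least $0.9$. By averaging, the same holds for some fixed choice of the strings.

Now put $\mu=R/R_0$. Scale the feasible set by $\mu$, replace the prox-function $d$ by $\mu^2d(\cdot/\mu)$, and replace $f_i$ by $(L/L_0)\,\mu^2f_i(\cdot/\mu)$. The resulting problem has size $R$, smoothness $L$, gradient bound $LR$ and the same distortion. The gap becomes at least $LR^2/(2C_1^3T)>\varepsilon$. Finally,

$$TD=\Omega\Big(\sqrt\chi\,\ln\rho\cdot\frac{LR^2}\varepsilon\Big),$$

and the dimension $2Td_0$ is polynomial in $\chi$, $\rho$, $Q$ and $LR^2/\varepsilon$. ∎
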